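# A Non-Uniform Dichotomy for Unions of Conjunctive Queries over Any Sufficiently Large Fixed Set of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query evaluation over tuple-independent probabilistic databases in which *every* tuple over the domain takes its probability from a fixed finite set $P$. Kenig and Suciu showed that every unsafe Union of Conjunctive Queries (UCQ) is #P-hard for $P=\{0,c,1\}$ with $0<c<1$. Their proof keeps its gadgets apart by giving probability 0 to almost all tuples. We prove that no particular value is needed. If $Q$ is an unsafe, constant-free UCQ over relations of arity at most $r$, and $P$ is any set of more than $1152^r$ rational probabilities, then evaluating $Q$ is #P-hard under non-uniform polynomial-time reductions. The set $P$ may exclude both 0 and 1, and may lie in an arbitrarily short interval. The reduction uses two highly symmetric databases, whose symmetry alone forces the difference of the two answers to be a multiple of an Ising partition function. We also show that two values are not always enough: we give an unsafe UCQ that is in polynomial time for $P=\{0,\frac12\}$.

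## 1 Introduction

Let $Q$ be a Boolean query and $P$ a set of rational numbers in $[0,1]$. A Tuple-Independent Database (TID) assigns a probability to every tuple over a finite domain; a tuple "not in the database" is one with probability 0. The problem $\mathrm{PQE}_P(Q)$ asks for the probability of $Q$ on a TID all of whose probabilities belong to $P$. The choice $P=\{0,\frac12\}$ gives model counting, $P=\{0,\frac12,1\}$ gives generalized model counting, and a single value gives symmetric model counting.

Our queries are UCQs without constants. Dalvi and Suciu [7] divided them into *safe* queries, which are in PTIME over all TIDs, and *unsafe* queries, which are #P-hard. Kenig and Suciu [10] showed that the three values $0,c,1$ already make every unsafe query hard.

In this paper we prove that only the number of available values matters, once that number is large enough. If the arity is at most $r$ and $|P|>1152^r$, then $\mathrm{PQE}_P(Q)$ is #P-hard for every unsafe $Q$, under polynomial-time reductions with polynomial-size advice. For every such $P$, the queries in PTIME are therefore exactly the safe ones, unless the polynomial hierarchy collapses.

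### 1.1 Significance

Kenig and Suciu asked whether evaluation can be made easier by limiting the probabilities that may occur. Their theorem settles this for sets containing 0, 1 and a third value. Amarilli and Kimelfeld [3] removed the value 1 for conjunctive queries without self-joins, and Amarilli [2] did so for unbounded homomorphism-closed graph queries. All these reductions need the value 0. Zeros can be simulated by polynomial interpolation, but that takes a supply of values that grows with the database.

Databases without zeros are also where a restriction is known to help. Every $FO^2$ sentence, safe or not, is in PTIME over symmetric TIDs [4, 12]. One could hope that this survives when a few more values are allowed, all close to the original one. Our theorem rules this out, unless the polynomial hierarchy collapses: for any $\varepsilon>0$, any $1152^r+1$ values in $[\frac12,\frac12+\varepsilon]$ make every unsafe UCQ of arity at most $r$ hard.

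The difficulty is that, without zeros, any two gadgets are joined by tuples of constant probability, and these create new matches of the query. If $Q$ asks for a triangle, for instance, then $\Pr(\neg Q)$ is a sum over all triangle-free graphs on the whole domain. We have no usable formula for such sums, and our proof never evaluates one. It controls the unwanted tuples only through the following standard fact [1], whose degree-2 case drives the proof in [10].

**Lemma 1.1.** *If a nonzero real polynomial has degree less than $|P|$ in each variable, then it is nonzero at some point with all coordinates in $P$.*

The lemma does not say how to find the point, and this is why our reduction takes advice.

### 1.2 Two Values vs. Many Values

Some lower bound on $|P|$ is necessary. One value is too few, by the results on symmetric TIDs. Two values can also be too few.

**Proposition 1.2.** *There is an unsafe UCQ $Q$ over unary and binary relations such that $\mathrm{PQE}_{\{0,1/2\}}(Q)$ is in PTIME.*

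Unless FP = #P, this gives a negative answer to the question in [10] of whether model counting is hard for all unsafe UCQs, and it refutes Conjecture 1.2 of [2].

### 1.3 Rooted Queries

The hardness proofs in [7, 10] rewrite an unsafe query into simpler ones through a chain of reductions. We need every step to respect permutations of the domain, so we derive the required structure directly. We call a query *rooted* if inclusion/exclusion repeatedly splits its lineage into independent parts, each attached to a constant. Rooted queries are in PTIME, by a form of the algorithm in [7]. Every other query contains a gadget that transmits information over a long distance. To prove this we use the connection between connected Boolean formulas and nonzero determinants from [10, Lemma 1.2].

### 1.4 Reducing the Ising Problem to $\mathrm{PQE}_P$

For a simple graph $G$ on $[n]$, define
$$I_\lambda(G)=\sum_{\sigma\in\{0,1\}^n}\lambda^{\mathrm{cut}(\sigma)},$$
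where $\mathrm{cut}(\sigma)$ counts the edges whose endpoints receive different values.

This function is #P-hard for every rational $\lambda>1$. Indeed, replacing each edge by $m$ paths of length two changes $\lambda$ to $(2\lambda/(1+\lambda^2))^m$, up to a known factor. Interpolation then gives the number of maximum cuts, which is #P-hard [8].

We encode $G$ by two TIDs that differ in four tuples. The difference of the two query probabilities is a nonzero multiple of $I_\lambda(G)$.

### 1.5 Connecting Symmetry and Algebra

The identity behind the reduction uses only two properties of $\Pr(Q)$: it is multilinear in the tuple probabilities, and it is invariant under permutations of the domain. The next lemma shows how multilinearity and symmetry interact.

**Lemma 1.3.** *Let $T$ be a multilinear polynomial in the entries of a $3\times2$ table that changes sign when two rows are swapped. Fix the first two rows to $(a,a)$ and $(b,b)$, with $a\ne b$, and view $T$ as a function of the third row. Then*
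$$T(\xi,\zeta)=\frac{(b-\xi)(\zeta-a)}{(b-a)^2}\,T(a,b)+\frac{(\xi-a)(b-\zeta)}{(b-a)^2}\,T(b,a).$$

To see this, interpolate $T$ from the four points of $\{a,b\}^2$. The values at $(a,a)$ and $(b,b)$ vanish, because a row is repeated.

A table thus behaves like one bit with an adjustable weight. We place such a bit on each edge of a graph. Further symmetries make all cuts of the graph contribute equally, and make all other edge sets cancel.

Several ideas here come from other areas. Our group extends the construction of Cai, Fürer and Immerman [5]. Curticapean [6] used the difference between two such twisted instances to prove #P-hardness for linear combinations of homomorphism counts. Identifying a polynomial by its symmetries is a theme of geometric complexity theory [11], and our symmetries mirror the stabilizer description of the Ising model in [13].

### 1.6 Organization

Section 2 states the main theorem and defines rooted queries. Section 3 proves hardness for unrooted queries. Appendix A gives the algorithm for rooted queries, and Appendix B proves Proposition 1.2.

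## 2 Problem Statement

Fix a vocabulary whose relations have arity at most $r$, with $r\ge1$, and an infinite supply of constants. We write $\mathrm{Tup}(D)$ for the set of all tuples over a set $D$ of constants. An *instance* is a finite set of tuples.

A TID is a pair $\Delta=(\mathrm{Dom},p)$ with $\mathrm{Dom}$ finite and $p:\mathrm{Tup}(\mathrm{Dom})\to[0,1]$. It defines a random instance that contains each tuple $f$ independently with probability $p(f)$. The probability of any event is a multilinear polynomial in $p$. In intermediate steps we evaluate this polynomial at arbitrary real numbers, which we call *weights*.

We write $\mathrm{PQE}(Q)$ for the problem with unrestricted rational probabilities. The only property of safety used in the main proof is the following.

**Theorem 2.1 ([7]).** *If a UCQ $Q$ is safe, then $\mathrm{PQE}(Q)$ is in PTIME. If it is unsafe, then $\mathrm{PQE}(Q)$ is #P-hard.*

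A *non-uniform reduction* is a polynomial-time Turing reduction that receives an advice string of polynomial length, depending only on the input length. Our main result is:

**Theorem 2.2.** *Let $Q$ be an unsafe UCQ without constants, over relations of arity at most $r$. Let $P$ be any set of more than $1152^r$ rational numbers in $[0,1]$. Then $\mathrm{PQE}_P(Q)$ is #P-hard under non-uniform reductions.*

If such a problem were in PTIME, then #P would have polynomial-size circuits, and the polynomial hierarchy would collapse [9]. By passing to a subset, we assume that $P$ is finite.

We now introduce the conditions that arise when $\neg Q$ is decomposed. Fix a finite set $C$ of constants, and call all other constants *free*. A *renaming* is a permutation of the constants that fixes $C$ pointwise.

An instance $F$ *folds* into $W$ over $C$ if there is a homomorphism $F\to W$ that fixes $C$, sends free constants to free constants, and is injective on the constants of each single tuple. Foldings compose. An instance is *connected* over $C$ if it is nonempty, each of its tuples has a free constant, and any two of its tuples are joined by a sequence of its tuples in which neighbors share a free constant.

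**Definition 2.3.** A *constraint over $C$* is a 0/1-valued function $\varphi$ on instances, given by a finite family $\mathcal F$ of instances: $\varphi(W)=1$ iff no member of $\mathcal F$ folds into $W$. The constraint is *connected* if all members of $\mathcal F$ can be chosen connected.

A *conflict* is a minimal instance on which $\varphi$ is 0. A tuple is *relevant* if it belongs to a conflict, and $\mathrm{Rel}(\varphi)$ is the set of relevant tuples.

Constraints are invariant under renaming, their conflicts have bounded size, and $\varphi(W)=\varphi(W\cap\mathrm{Rel}(\varphi))$. The conflicts of a connected constraint $\chi$ are connected. Hence $\chi(\emptyset)=1$, $\chi$ ignores $\mathrm{Tup}(C)$, and
$$\chi(W\cup W')=\chi(W)\chi(W')\quad\text{if $W,W'$ share no free constant.}\tag{1}$$

The function $\varphi_Q(W)=[W\not\models Q]$ is a constraint over $\emptyset$. Its family $\mathcal F$ consists of the homomorphic images of the conjunctive queries in $Q$, up to renaming.

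**Lemma 2.4 (Expansion).** *Let $\varphi$ be a constraint over $C$, and let $D\supseteq C$ be finite. There are finitely many distinct connected constraints $\chi_s$ over $D$, and integer-valued functions $\mu_s\not\equiv0$, such that*
$$\varphi(A\cup W)=\sum_s\mu_s(A)\,\chi_s(W)$$
*whenever $A\subseteq\mathrm{Tup}(D)$ and $W\cap\mathrm{Tup}(D)=\emptyset$.*

*Proof.* First, $\varphi$ is also a constraint over $D$. To see this, replace $\mathcal F$ by the images of its members under foldings over $C$. There are finitely many of these up to renaming over $D$.

Split each member $F$ into $F_0=F\cap\mathrm{Tup}(D)$ and its maximal connected parts $F_1,F_2,\dots$ over $D$. Let $\chi_{F_i}(W)$ indicate that $F_i$ does not fold into $W$. Then
$$\varphi(A\cup W)=\prod_{F}\Big(1-[F_0\subseteq A]\prod_{i\ge1}\big(1-\chi_{F_i}(W)\big)\Big).$$
A product of connected constraints is a connected constraint. Multiply out, collect equal terms, and drop those whose coefficient is identically zero. ∎

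A constraint $\varphi$ over $C$ is *derived* (from $Q$) if there are finitely many instances $K_i$ and rationals $c_i$ such that
$$\varphi(W)=\sum_i c_i\,\varphi_Q(K_i\cup W)\tag{2}$$
for every instance $W\subseteq\mathrm{Rel}(\varphi)$ that shares no free constant with the $K_i$. The $K_i$ may be renamed at will. Clearly $\varphi_Q$ is derived.

Let $\chi$ be a connected constraint. Two relevant tuples lie in the same *component* if they are joined by a chain of conflicts in which consecutive conflicts share a tuple. Components may be infinite. The *kernel* $\ker B$ of a component $B$ is the set of free constants that occur in all its tuples.

**Definition 2.5.** $Q$ is *rooted* if every component of every connected derived constraint has a nonempty kernel. Otherwise $Q$ is *unrooted*.

For example, if $Q=\exists x\exists y\,(R(x)\wedge S(x,y))$, then $\varphi_Q$ has one component for each constant $u$, with kernel $\{u\}$. If we add the atom $T(y)$, then all tuples form one component with empty kernel, and the query is unrooted.

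**Lemma 2.6.** *A component $B$ is preserved by every permutation that fixes $C\cup\ker B$ pointwise.*

*Proof.* Renamings permute the components, so a renaming that fixes one tuple of $B$ preserves $B$. Let $x,y\notin C\cup\ker B$. Choose $f,f'\in B$ such that $f$ omits $x$ and $f'$ omits $y$, and choose a fresh constant $z$. The transpositions $(x\,z)$ and $(y\,z)$ preserve $B$, hence so does $(x\,y)$. On any given tuple, a permutation fixing $C\cup\ker B$ agrees with a product of such transpositions. ∎

The proof of the main theorem has two parts.

**Theorem 2.7.** *If $Q$ is rooted, then $\mathrm{PQE}(Q)$ is in PTIME.*

**Theorem 2.8.** *Let $Q$ be unrooted and $|P|>1152^r$. There are a rational $\lambda>1$ and nonzero rationals $\alpha_n$ of polynomial bit length with the following property. Given a graph $G$ on $n\ge4$ nodes and polynomial-size advice depending only on $n$, one can compute in polynomial time two $P$-valued TIDs $\Delta_G,\Delta'_G$ and a rational $\kappa_G>0$ such that*
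$$\Pr\nolimits_{\Delta'_G}(Q)-\Pr\nolimits_{\Delta_G}(Q)=\alpha_n\,\kappa_G\,I_\lambda(G).$$

These imply Theorem 2.2. Let $Q$ be unsafe. If $Q$ is unrooted, we add $\alpha_n$ to the advice and compute the #P-hard function $I_\lambda$ with two oracle calls. If $Q$ is rooted, then Theorems 2.1 and 2.7 give FP = #P, and the claim holds trivially.

## 3 Hardness of Unrooted Queries

In this section we prove Theorem 2.8. We fix a connected derived constraint $\chi$ over $C$, and a component $B$ of $\chi$ with empty kernel. Let $k$ bound the number of tuples in a conflict of $\chi$.

Section 3.1 computes $\Pr(\chi)$ on sparse databases. Section 3.2 presents the reduction, assuming that a certain polynomial is nonzero. Section 3.3 uses sparse databases with arbitrary real weights to show that it is nonzero. These sparse databases are never given to the oracle.

### 3.1 The Network TID

By Lemma 2.6, $B$ is closed under renaming. So it contains a tuple $f$ and a renamed copy $f'$ that has no free constant in common with $f$. Take the union of a chain of conflicts from $f$ to $f'$.

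We concatenate $k+1$ renamed copies $X_1,\dots,X_{k+1}$ of this union. In $X_i$, the tuples $f,f'$ become $f_{i-1},f_i$. The only free constants that $X_{i+1}$ shares with earlier copies are those of $f_i$. Thus $X_i$ and $X_j$ share no free constant when $|i-j|\ge2$.

Let $U$ and $V$ be the sets of free constants of $f_0$ and $f_{k+1}$. They occur only in $X_1$ and only in $X_{k+1}$, respectively. The union $\hat X=\bigcup_iX_i$ therefore has two properties:

- **(a)** It contains a chain of conflicts from $f_0$ to $f_{k+1}$.
- **(b)** No connected subset with at most $k$ tuples meets both $U$ and $V$.

Let $X$ be $\hat X$ without the tuples of $\mathrm{Tup}(C\cup U)\cup\mathrm{Tup}(C\cup V)$. By (b), every tuple of $X$ has a free constant outside $U\cup V$.

Apply Lemma 2.4 to $\chi$ with $D=C\cup U$, obtaining $\mu_s$ and $\chi_s$. We only use sets $A\subseteq\mathrm{Tup}(C\cup U)\setminus\mathrm{Tup}(C)$, and we discard every $s$ for which $\mu_s$ vanishes on all such sets. The remaining indices are the *left states*. Fix an instance $L$, disjoint from $\mathrm{Tup}(C\cup U)$, such that any two of the $\chi_s$ differ on some subset of $L$. Using $V$ in place of $U$, we similarly obtain *right states* $s'$, with $\mu'_{s'}$, $\chi'_{s'}$ and $L'$.

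A *network* is built from three kinds of parts.

- A left *site* is a fresh copy of $U$, with the tuples $\mathrm{Tup}(C\cup U)\setminus\mathrm{Tup}(C)$. Right sites are defined from $V$.
- A *pendant* at a left site is a copy of $L$, with $U$ identified with the site and all other free constants fresh. Right sites use $L'$.
- A *link* is a copy of $X$, with $U$ and $V$ identified with a left and a right site and all other free constants fresh. Two sites are joined by at most one link.

Different parts have disjoint sets of tuples, and all other tuples have weight 0. For the random subsets $A$ of a site, $W_L$ of a pendant and $W_X$ of a link, define
$$\nu_s=\mathbb E[\mu_s(A)],\qquad \rho_s=\mathbb E[\chi_s(W_L)],\qquad M_{ss'}=\mathbb E[\chi_s(W_X)\chi'_{s'}(W_X)].$$
Define $\nu'_{s'}$ and $\rho'_{s'}$ likewise on the right.

**Lemma 3.1.** *On a network, $\Pr(\chi)$ is a sum over all assignments of states to sites. Each term is the product of a factor $\nu$ for every site, $\rho$ for every pendant, and $M$ for every link, taken at the assigned states.*

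*Proof.* The *star* of a site consists of the site, its pendants and its links. A conflict is connected and has at most $k$ tuples, so by (b) it cannot cross a link from end to end. Hence it meets at most one site and lies within one star. Therefore $\chi$ is the product of its values on the stars.

Expand each of these values by Lemma 2.4. The pendants and links at a site share no constants outside that site and $C$. By (1), each $\chi_s$ factors over them. Multiply out and take expectations, using the independence of the parts. ∎

**Lemma 3.2.** *Viewed as a matrix of polynomials in the weights of $X$, the matrix $M$ has a nonzero $2\times2$ minor.*

*Proof.* Otherwise, by unique factorization, $M_{ss'}=\beta_s\beta'_{s'}$ for polynomials $\beta_s,\beta'_{s'}$ in the weights of $X$. Consider the network with two sites, one link and no pendants, which contains $\hat X$. Treat all its weights as variables. By Lemma 3.1,
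$$\Pr(\chi)=\Big(\sum_s\nu_s\beta_s\Big)\Big(\sum_{s'}\nu'_{s'}\beta'_{s'}\Big).$$
The product is nonzero and multilinear, so the two factors use disjoint variables. The first does not use $f_{k+1}$, and the second does not use $f_0$.

At the 0/1 point representing a conflict, one factor vanishes. By minimality, the conflict is contained in the variables of that factor. Conflicts that share a tuple then belong to the same factor, which contradicts (a). ∎

**Lemma 3.3.** *There are a tuple of $X$, called the pivot, and weights for the other tuples of $X$, such that*
$$M_{ss'}=\beta_s\beta'_{s'}\,(1+xN_{ss'}),$$
*where $x$ is the weight of the pivot, all $\beta_s,\beta'_{s'}$ are positive reals, and the real matrix $N$ is not of the form $N_{ss'}=n_s+n'_{s'}$.*

*Proof.* Choose a minimal $X'\subseteq X$ such that some $2\times2$ minor $\Phi$ remains nonzero when all weights outside $X'$ are set to 0. By minimality, every such minor vanishes when any one weight $x_i$ in $X'$ is also set to 0. So every $x_i$ divides $\Phi$.

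The polynomial $\Phi$ has degree at most 2 in each variable. It vanishes when all $x_i=1$, because then $M_{ss'}=\chi_s(X')\chi'_{s'}(X')$. Hence $\Phi$ is not a constant multiple of $\prod_ix_i^2$, and some $x_i^2$ does not divide $\Phi$.

Let this tuple be the pivot. Choose the other weights of $X'$ in $(0,1)$ so that $\partial\Phi/\partial x\ne0$ at $x=0$. At $x=0$ the entries of $M$ are positive, since the empty subset has positive probability, and $M$ has rank one. As $M$ is affine in $x$, it has the stated form. If $N_{ss'}=n_s+n'_{s'}$, then every $2\times2$ minor would have derivative 0 at $x=0$, a contradiction. ∎

From now on all links use these weights, and only their pivots vary. The $\nu_s$ are nonzero polynomials, so we can fix the site weights such that no $\nu_s$ vanishes. The $\rho_s$ are distinct polynomials, so we can fix the pendant weights in $(0,1)$ such that they take distinct positive values. We do the same on the right, and number the states so that
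$$\rho_1>\rho_2>\cdots>0,\qquad \rho'_1>\rho'_2>\cdots>0.$$

Define
$$\tilde N(s,s')=N_{ss'}-N_{s1}-N_{1s'}+N_{11}.$$
The first row and first column of $\tilde N$ are zero, and $\tilde N\ne0$ by Lemma 3.3. Let $s_*$ be its first nonzero row, and let $s'_*$ be the first index with $\tilde N(s_*,s'_*)\ne0$. Both indices exceed 1.

Since $\tilde N(s_*,s'_*)\neq0$, some $s'_o\in\{1,s'_*\}$ satisfies $N_{s_*s'_o}\ne N_{1s'_o}$. The two functions
$$\ell_0(x)=1+xN_{1s'_o},\qquad \ell_1(x)=1+xN_{s_*s'_o}\tag{3}$$
therefore form a basis of the affine functions of $x$.

### 3.2 The Reduction from $I_\lambda$ to $\mathrm{PQE}_P(Q)$

**The graph $H$.** Fix $n\ge4$. The nodes of $H$ are the pairs $(i,j)$ of distinct elements of $[n]$. For each $i$, the nodes $(i,\cdot)$ are joined in a cycle by *ring edges*. A *cross edge* joins $(i,j)$ to $(j,i)$. Thus $H$ is connected and cubic.

We identify sets of edges with vectors over $\mathbb Z_2$. The *cycle space* consists of the edge sets with even degree at every node. Its orthogonal complement is the space of *cuts*.

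**The variables $Y$.** Each edge $e$ carries two $3\times2$ tables of variables. They are indexed by a copy $Y_e$ of $\mathbb Z_2\times[3]\times\mathbb Z_2$, whose coordinates are the table, the row and the column. Let $Y$ be the disjoint union of the $Y_e$.

Let $\Theta$ be the group of all permutations of the form
$$g:(i,j,z)\mapsto(i+t,\ \pi_i(j),\ z+z_i),\qquad t,z_0,z_1\in\mathbb Z_2,\quad \pi_0,\pi_1\in S_3.$$
It has order 288. Writing $\mathrm{par}$ for the parity of a permutation, define
$$t(g)=t,\qquad d(g)=z_0+z_1,\qquad \eta(g)=z_0+\mathrm{par}(\pi_0)+\mathrm{par}(\pi_1).$$
Let $\mathcal D$ be the group on $\mathbb Z_2^3$ with product
$$(t,d,\eta)(t',d',\eta')=(t+t',\ d+d',\ \eta+\eta'+dt').$$
The map $g\mapsto(t(g),d(g),\eta(g))$ is a homomorphism $\Theta\to\mathcal D$. Indeed, $t$, $d$ and the total parity are additive, and the parameter $z_0$ of $gg'$ is $z'_0+z_{t'}=z'_0+z_0+dt'$.

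Let $\Lambda$ be the group of families $g=(g_e)_e$ in $\Theta$ such that $(t(g_e))_e$ is in the cycle space and $(d(g_e))_e$ is a cut. It acts on $Y$. Since cuts are orthogonal to the cycle space, $\eta(g)=\sum_e\eta(g_e)$ is a homomorphism $\Lambda\to\mathbb Z_2$. Let $\Lambda_0$ be its kernel.

**The group $\Gamma$.** We need to describe $\Lambda_0$ by local conditions. An element of $\Gamma$ consists of some $g_e\in\Theta$ for every edge $e$, and some $(t_{ve},d_{ve},\eta_{ve})\in\mathcal D$ for every node $v$ and incident edge $e$. These must satisfy:

- for every edge $e=uv$: $\ t(g_e)=t_{ue}=t_{ve}$, $\ d(g_e)=d_{ue}+d_{ve}$, $\ \eta(g_e)=\eta_{ue}+\eta_{ve}$;
- for every node $v$: $\ \sum_et_{ve}=0$, the three $d_{ve}$ are equal, and $\sum_e\eta_{ve}=0$.

Both sets of conditions are preserved by products. The first defines a subgroup $\Gamma_e\le\Theta\times\mathcal D^2$ of order $288\cdot4=1152$. The second defines a subgroup $\Gamma_v\le\mathcal D^3$ of order 32. So $\Gamma$ is a group, and it acts on $Y$ through $(g_e)_e$.

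**Lemma 3.4.** *The projection of $\Gamma$ to the coordinates $(g_e)_e$ is $\Lambda_0$.*

*Proof.* The conditions force $t$ into the cycle space, make $d$ a cut, and give $\sum_e\eta(g_e)=\sum_v\sum_e\eta_{ve}=0$.

Conversely, let $g\in\Lambda_0$. The $t_{ve}$ are determined, and the $d_{ve}$ are given by the two sides of the cut. It remains to choose the $\eta_{ve}$. As they range over families with zero sum at every node, the vectors $(\eta_{ue}+\eta_{ve})_e$ form a linear space. This space contains $e+e'$ for any two adjacent edges. Since $H$ is connected, it contains every vector of even weight, including $(\eta(g_e))_e$. ∎

Let $\tau\in\Lambda$ swap the first two rows of one table, so that $\eta(\tau)=1$. For a $\Gamma$-invariant polynomial $T$ in the variables $x=(x_y)_{y\in Y}$, define
$$T^-(x)=T(x)-T(\tau x).$$
By Lemma 3.4,
$$T^-(gx)=(-1)^{\eta(g)}\,T^-(x)\qquad\text{for all }g\in\Lambda.\tag{4}$$

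**Encoding the input.** Fix four values $a<c<c'<b$ in $P$. In all the points defined next, the first two rows of every table are $(a,a)$ and $(b,b)$, and the third row of table 0 is $(a,b)$. Only the third row of table 1 varies.

For an edge set $\delta$, the point $x^\delta$ has $(b,a)$ in this row if $e\in\delta$, and $(a,b)$ otherwise. We write $x^0$ when $\delta$ is empty.

For a graph $G$ on $[n]$, the point $x_G$ has in this row:

- $(a,b)$ on every ring edge;
- $(c',c)$ on the cross edge for $\{i,j\}\in E(G)$;
- $(c,c)$ on every other cross edge.

Put
$$\lambda=\frac{(c'-a)(b-c)}{(b-c')(c-a)}>1,$$
$$\kappa_G=\frac12\left(\frac{(b-c')(c-a)}{(b-a)^2}\right)^{|E(G)|}\left(\frac{(b-c)(c-a)}{(b-a)^2}\right)^{\binom n2-|E(G)|}.$$

**Theorem 3.5.** *Every $\Gamma$-invariant multilinear polynomial $T$ satisfies*
$$T^-(x_G)=T^-(x^0)\,\kappa_G\,I_\lambda(G).$$

*Proof.* By (4), $T^-$ changes sign when two rows of any one table are swapped. Applying Lemma 1.3 on every edge gives
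$$T^-(x_G)=\sum_\delta T^-(x^\delta)\prod_ew_e(\delta_e),$$
where $w_e(0),w_e(1)$ are the two coefficients in that lemma.

Suppose $\delta$ is a cut. Let $g$ swap the columns of table 1 on the edges of $\delta$. Then $t=0$, $d=\delta$ and $\eta(g)=0$. Since $gx^0=x^\delta$, we obtain $T^-(x^\delta)=T^-(x^0)$.

Suppose $\delta$ is not a cut. Then some member $t$ of the cycle space has an odd number of edges in common with $\delta$. For $e\in t$, let $g_e$ swap the two tables, with $\pi_0=\pi_1=\mathrm{id}$ and $z_0=z_1=\delta_e$. For all other edges let $g_e=\mathrm{id}$. Then $d=0$, so $g\in\Lambda$. Moreover $gx^\delta=x^\delta$ and $\eta(g)=\sum_{e\in t}\delta_e=1$. By (4), $T^-(x^\delta)=0$.

On a ring edge the coefficients are $(1,0)$, so only cuts without ring edges contribute. Each of these corresponds to exactly two assignments $\sigma\in\{0,1\}^n$. On a cross edge, the ratio $w_e(1)/w_e(0)$ is $\lambda$ for an edge of $G$ and 1 otherwise. Factoring out $\prod_ew_e(0)=2\kappa_G$ proves the claim. ∎

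To apply this theorem, suppose that $\Gamma$ acts on a domain $\mathrm{Dom}_n$, and that $Y$ is identified with a set of tuples over $\mathrm{Dom}_n$, compatibly with the two actions. A *frame* is a $\Gamma$-invariant function $p:\mathrm{Tup}(\mathrm{Dom}_n)\setminus Y\to\mathbb R$.

Let $Z_p(x)$ be $\Pr(\neg Q)$ with weights $x$ on $Y$ and $p$ elsewhere. Since $Q$ has no constants, $Z_p$ is a $\Gamma$-invariant multilinear polynomial. In Section 3.3 we prove:

**Theorem 3.6.** *For every $n\ge4$ there is such a domain $\mathrm{Dom}_n$, of size $O(n^2)$, on which every orbit of $\Gamma$ has at most 1152 elements, and for which some real frame $p$ satisfies $Z_p^-(x^0)\ne0$.*

We first show how this completes the reduction.

*Proof of Theorem 2.8.* A frame is given by one real number for each orbit of tuples outside $Y$. Such an orbit has at most $1152^r$ tuples. Hence $Z_p^-(x^0)$ is a polynomial of degree at most $1152^r$ in each of these numbers. It is nonzero by Theorem 3.6. By Lemma 1.1, there is a frame $p_n$ *with all values in $P$* such that
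$$\alpha_n:=Z_{p_n}^-(x^0)\ne0.$$
This number has polynomial bit length, because there are polynomially many tuples and $P$ is fixed.

The advice consists of $\mathrm{Dom}_n$, the positions of $Y$, and $p_n$. Let $\Delta_G$ and $\Delta'_G$ extend $p_n$ by $x_G$ and by $\tau x_G$, respectively. Both are $P$-valued, and
$$\Pr\nolimits_{\Delta'_G}(Q)-\Pr\nolimits_{\Delta_G}(Q)=Z_{p_n}^-(x_G).$$
Theorem 3.5 finishes the proof. ∎

### 3.3 Designing the Frame

It remains to prove Theorem 3.6. We choose an invariant polynomial $T$ with $T^-(x^0)\ne0$, and then express it as a linear combination of polynomials $Z_p$.

**Choosing the polynomial.** For $J\subseteq Y$, use the functions in (3) to define
$$T_J(x)=\sum_{\gamma\in\Gamma}\ \prod_{y\in\gamma J}\ell_1(x_y)\prod_{y\notin\gamma J}\ell_0(x_y).$$

**Lemma 3.7.** *Some $J$ satisfies $T_J^-(x^0)\ne0$.*

*Proof.* In $x^0$ every table has the rows $(a,a),(b,b),(a,b)$. An element of $\Theta$ that fixes such a pair of tables has $\pi_0=\pi_1=\mathrm{id}$ and $z_0=z_1=0$. So the stabilizer of $x^0$ in $\Lambda$ lies in $\Lambda_0$, and therefore $\tau x^0\notin\Gamma x^0$.

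Let $T$ be the multilinear polynomial that agrees on $\{a,b\}^Y$ with the indicator of the orbit $\Gamma x^0$. It is $\Gamma$-invariant, and $T^-(x^0)=1$. The products of $\ell_0$ and $\ell_1$ form a basis of the multilinear polynomials. Expanding $T$ in this basis and averaging over $\Gamma$ writes $T$ as a linear combination of the $T_J$. ∎

We fix such a $J$.

**The network.** We arrange the sites in *classes*. The left classes are:

- the set $\Gamma_e$, for every edge $e$;
- the set $\Gamma_v$, for every node $v$;
- a copy $I_e$ of $Y_e$, for every edge $e$.

The right classes are:

- a copy $\mathcal D_{ve}$ of $\mathcal D$, for every node $v$ and incident edge $e$;
- a copy $S_y$ of $Y_e$, for every edge $e$ and every $y\in J\cap Y_e$.

The group $\Gamma$ acts on the copies of $Y_e$ through $g_e$, and on the other classes by left multiplication in the corresponding coordinates. The following maps, called *arcs*, commute with these actions:

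- the projections $\Gamma_e\to\mathcal D_{ve}$ and $\Gamma_v\to\mathcal D_{ve}$;
- for $y\in J\cap Y_e$, the map $\Gamma_e\to S_y$ that sends an element to $g_e(y)$;
- for $y\in J\cap Y_e$, the identity map $I_e\to S_y$.

Every class has one site for each of its elements, and one *spare* site $*$. For each arc $\psi:\Omega\to\Omega'$ we introduce a real parameter $\varepsilon_\psi$ and the following links.

| Left site | Right site | Pivot weight |
|---|---|---|
| $\omega\in\Omega$ | $\psi(\omega)$ | $\varepsilon_\psi$ |
| $\omega\in\Omega$ | $*$ | $-\varepsilon_\psi$ |
| $*$ | $\omega'\in\Omega'$ | $-\lvert\psi^{-1}(\omega')\rvert\,\varepsilon_\psi$ |
| $*$ | $*$ | $\lvert\Omega\rvert\,\varepsilon_\psi$ |

We add one more right site $o$, and link it to every non-spare site $y$ of every class $I_e$. The pivot of this link is the tuple that we identify with $y\in Y$. Its weight is the variable $x_y$.

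Finally, every site receives $m^{1152}$ pendants, where $m$ bounds the number of states on either side. We may switch a pendant off by giving all its tuples weight 0, and it then contributes the factor 1. For each class we choose a number $h$, and leave the first $h$ pendants on at each of its non-spare sites. Each spare site, and the site $o$, has its own number $h$.

The group $\Gamma$ permutes the sites, fixing $o$ and the spare sites, and carries the pendants and links along. This defines an action on the constants of the network that fixes $C$. Each site, pendant or link is either fixed or moves with a single element of a class. So all orbits have at most 1152 elements. For every choice of the parameters $h$ and $\varepsilon_\psi$, the weights outside $Y$ are $\Gamma$-invariant.

**Lemma 3.8.** *$T_J$ is a linear combination of the polynomials $\Pr(\chi)$ in $x$ obtained for the various choices of the parameters $h$ and $\varepsilon_\psi$.*

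*Proof.* We start from the sum in Lemma 3.1 and apply two linear operations. We write $s_\omega$ and $s'_\omega$ for the state of a left or right site $\omega$.

First, consider the parameter $h$ of one class $\Omega$. It enters each term through the factor $(\prod_{\omega\in\Omega}\rho_{s_\omega})^h$. This product takes at most $m^{1152}$ distinct values. By inverting a Vandermonde matrix, we can keep exactly those terms in which it has a prescribed value. We do this for all the parameters $h$, prescribing:

- state 1 at every spare site, and state $s'_o$ at $o$;
- the product $\rho_1^{|\Omega|-1}\rho_{s_*}$ on each class $\Omega$ of the form $\Gamma_e$ or $\Gamma_v$;
- the product $(\rho'_1)^{|\Omega|-1}\rho'_{s'_*}$ on each right class $\Omega$;
- the product $\rho_1^{12-j_e}\rho_{s_*}^{j_e}$ on $I_e$, where $j_e=|J\cap Y_e|$.

Second, by interpolation, we take the coefficient of $\prod_\psi\varepsilon_\psi$. The spare sites have state 1. So, apart from its factors $\beta,\beta'$, an arc $\psi:\Omega\to\Omega'$ now contributes
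$$\sum_{\omega\in\Omega}\tilde N\big(s_\omega,\ s'_{\psi(\omega)}\big).\tag{5}$$

We determine the terms that remain nonzero. The strict ordering of the $\rho_s$ gives the following rule, and its analogue on the right:

> If a class has product $\rho_1^{|\Omega|-j}\rho_{s_*}^{j}$ and $j$ of its sites have state at least $s_*$, then these sites have state exactly $s_*$ and all its other sites have state 1.

Call a site of a class *marked* if its state is $s_*$ on the left, or $s'_*$ on the right. Consider a nonzero term.

1. Each class $\Gamma_e$ or $\Gamma_v$ is the source of an arc. The rows of $\tilde N$ before $s_*$ are zero, so by (5) the class has a site of state at least $s_*$. By the rule, it has one marked site, and its other sites have state 1.

2. Each right class is the target of an arc $\psi$ from some $\Gamma_e$. If $\omega$ is the marked site of $\Gamma_e$, then (5) equals $\tilde N(s_*,s'_{\psi(\omega)})$. So $\psi(\omega)$ has state at least $s'_*$. By the rule, it is marked, and the other sites of its class have state 1.

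3. The first column of $\tilde N$ is zero, so the arcs $\Gamma_v\to\mathcal D_{ve}$ also send marked sites to marked sites. The marks of $\Gamma_e$ and $\Gamma_v$ therefore agree on $\mathcal D_{ve}$. Together they form an element $\gamma\in\Gamma$, and the marked site of $S_y$ is $\gamma y$.

4. For the arc $I_e\to S_y$, the sum (5) equals $\tilde N(s_{\gamma y},s'_*)$. So the $j_e$ distinct sites $\gamma y$ of $I_e$, for $y\in J\cap Y_e$, have state at least $s_*$. By the rule, they are marked, and the other sites of $I_e$ have state 1.

Conversely, every $\gamma\in\Gamma$ gives exactly one assignment of this form. In it, every arc contributes $\tilde N(s_*,s'_*)\ne0$. The product of all factors $\nu,\nu',\beta,\beta'$ is nonzero. It is also independent of $\gamma$, because $\Gamma$ preserves the network and permutes these assignments transitively.

The remaining factors come from the links to $o$. They are $\ell_1(x_y)$ for $y\in\gamma J$, and $\ell_0(x_y)$ for all other $y$. The resulting sum is therefore a nonzero multiple of $T_J$. ∎

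*Proof of Theorem 3.6.* By Lemmas 3.7 and 3.8, for some choice of parameters the polynomial $T=\Pr(\chi)$ satisfies $T^-(x^0)\ne0$.

Give weight 0 to every tuple of the network outside $\mathrm{Rel}(\chi)$. This changes neither $T$ nor the invariance of the weights. It does not affect $Y$, because every tuple of $X$ lies in a conflict.

Since $\chi$ is derived, it satisfies (2) for some instances $K_i$. Rename them so that they share no free constant with the network. Let $\mathrm{Dom}_n$ consist of $C$, the constants of the network, and the constants of the $K_i$, with $\Gamma$ fixing the latter. The network has $O(n^2)$ parts of bounded size, so $|\mathrm{Dom}_n|=O(n^2)$.

Let $p_i$ be the frame that has the network's weights on the network, weight 1 on $K_i$, and weight 0 elsewhere. By (2) and multilinearity,
$$T=\sum_ic_i\,Z_{p_i}.$$
Hence $Z_{p_i}^-(x^0)\ne0$ for some $i$. ∎

## 4 Conclusions

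We have shown that the hardness of unsafe UCQs does not depend on impossible tuples, on certain tuples, or on any particular probability. For constant-free queries of arity at most $r$, any set of more than $1152^r$ rational values makes every unsafe query #P-hard under non-uniform reductions. The query enters the reduction only through one nonzero factor; the rest is forced by symmetry.

Two gaps remain. We do not know how to find a suitable frame in polynomial time, which would remove the advice. We also do not know how many values are really needed. Proposition 1.2 shows that two can be too few, and we leave open whether any three suffice.

## Appendix A: Proof of Theorem 2.7

We first show that the two steps of the algorithm stay within the derived constraints.

**Lemma A.1.** *Let $\varphi$ be a derived constraint over $C$, expanded by Lemma 2.4 with $D=C$. Then each $\chi_s$ is derived, and $\mathrm{Rel}(\chi_s)\subseteq\mathrm{Rel}(\varphi)$.*

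*Proof.* Consider the instances disjoint from $\mathrm{Tup}(C)$, up to renaming. They form a monoid under the union of copies with disjoint free constants. By (1), the constraints in the expansion are distinct characters of this monoid. They are therefore linearly independent, by Dedekind's lemma.

Choose $A$ with $\mu_s(A)\ne0$. By linear independence, there are instances $L_i$ and rationals $b_i$ such that $\sum_ib_i\chi_q(L_i)$ equals $1/\mu_s(A)$ for $q=s$, and equals 0 for $q\ne s$. Then
$$\chi_s(W)=\sum_ib_i\,\varphi(A\cup L_i\cup W)\tag{6}$$
whenever $W$ is disjoint from $\mathrm{Tup}(C)$ and shares no free constant with the $L_i$.

The $L_i$ can be renamed away from any given $W$. So (6) shows that $\chi_s(W)$ depends only on $W\cap\mathrm{Rel}(\varphi)$, which proves the inclusion.

Now replace each $A\cup L_i$ by its intersection with $\mathrm{Rel}(\varphi)$, and rename it away from the instances in (2). Substituting (2) into (6) shows that $\chi_s$ is derived. ∎

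**Lemma A.2.** *Let $B$ be a component of a connected derived constraint $\chi$ over $C$. Then $\chi_B(W)=\chi(W\cap B)$ is a derived constraint over $D=C\cup\ker B$, and $\mathrm{Rel}(\chi_B)=B$.*

*Proof.* Let $\mathcal F_B$ consist of the conflicts of $\chi$ inside $B$, up to renaming over $D$. This family is finite. If $\chi_B(W)=0$, then a member of $\mathcal F_B$ folds into $W$ over $D$.

Conversely, suppose that some $F\in\mathcal F_B$ folds into $W$ over $D$. On each tuple, the folding agrees with a permutation that fixes $D$. By Lemma 2.6, its image lies in $W\cap B$. It is also a folding over $C$, so $\chi(W\cap B)=0$. Hence $\chi_B$ is a constraint over $D$, and its relevant tuples are those of $B$.

Finally, rename the instances in (2) for $\chi$ so that they avoid $\ker B$. The same identity then shows that $\chi_B$ is derived. ∎

*Proof of Theorem 2.7.* The *width* of a constraint is the largest number of distinct free constants in a relevant tuple, or 0 if there is no relevant tuple. We show by induction on width that, for every derived $\varphi$ over $C$, the probability $\Pr(\varphi)$ is computable in polynomial time on TIDs whose domain contains $C$.

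By Lemma 2.4,
$$\Pr(\varphi)=\sum_s\mathbb E[\mu_s(A)]\,\Pr(\chi_s).$$
Each expectation involves only the fixed set $\mathrm{Tup}(C)$. By Lemma A.1, each $\chi=\chi_s$ is derived and has width at most that of $\varphi$. If its width is 0, then $\chi\equiv1$, since it is connected.

Otherwise we use the components of $\chi$. They are disjoint and every conflict lies in one of them, so
$$\Pr(\chi)=\prod_B\Pr(\chi_B).$$
Only the components that meet $\mathrm{Tup}(\mathrm{Dom})$ matter. There are polynomially many of them, and their kernels lie in $\mathrm{Dom}$. Since $Q$ is rooted, each kernel is nonempty. By Lemma A.2, each $\chi_B$ is thus a derived constraint of smaller width.

Up to renaming, there are finitely many tuples and finitely many pairs of tuples. A fixed finite table therefore tells us which tuples are relevant, which lie in the same component, and how to rename that component to one of finitely many representatives. The induction hypothesis gives a polynomial-time algorithm for each representative. Taking $\varphi=\varphi_Q$ proves the theorem. ∎

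## Appendix B: Proof of Proposition 1.2

Consider the following query, in which the binary symbols $A_1,A_2,B_1,B_2,S$ all have the arguments $(x,y)$:
$$Q=\exists x\exists y\,\big[(R(x)\wedge A_1\wedge A_2)\vee(S\wedge A_1\wedge B_1)\vee(S\wedge A_2\wedge B_2)\vee(B_1\wedge B_2\wedge T(y))\big].$$

Its dual is a bipartite query in the sense of [10, Section 2], with no redundant clause. Such a query is unsafe when a sequence of clauses, with consecutive ones sharing an atom, joins a clause containing $R$ to a clause containing $T$. The first, second and fourth clauses form such a sequence. So $Q$ is unsafe.

Now let all probabilities be in $\{0,\frac12\}$. Once the unary tuples are fixed, the ordered pairs $(u,v)$ of constants are independent. Let $m_{uv}(i,j)$ be the probability that $(u,v)$ does not satisfy the body of $Q$, given $R(u)=i$ and $T(v)=j$. This $2\times2$ matrix always has rank one:

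- If $A_1(u,v)$ or $A_2(u,v)$ has probability 0, then it does not depend on $i$.
- If $B_1(u,v)$ or $B_2(u,v)$ has probability 0, then it does not depend on $j$.
- If $S(u,v)$ has probability 0, then the two remaining disjuncts use disjoint tuples, and it factors.
- Otherwise all five tuples have probability $\frac12$. Counting the worlds without and with $S(u,v)$ gives
$$32\,m_{uv}=\begin{pmatrix}16&12\\12&9\end{pmatrix}+\begin{pmatrix}9&8\\8&7\end{pmatrix}=\begin{pmatrix}25&20\\20&16\end{pmatrix}=\begin{pmatrix}5\\4\end{pmatrix}\begin{pmatrix}5&4\end{pmatrix}.$$

Write $m_{uv}(i,j)=f_{uv}(i)\,g_{uv}(j)$. Then
$$\Pr(\neg Q)=\prod_u\mathbb E\Big[\prod_vf_{uv}(R(u))\Big]\cdot\prod_v\mathbb E\Big[\prod_ug_{uv}(T(v))\Big].$$
Each expectation is over a single Boolean variable, so this expression can be evaluated in polynomial time. ∎
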